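\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bOm}{\boldsymbol\Omega}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}

\title{\bf An Elementary Proof of Asymptotic Normality for Generalised Linear Models Driven by Latent Processes}
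\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Barreto-Souza and Chan (2026) on the asymptotic normality of the generalised linear model (GLM) estimator when the mean is multiplied by a strongly mixing latent process. The known proof rests on the Peligrad--Utev central limit theorem, a complex Taylor expansion of the cumulant function, and weak convergence of the likelihood process. We use none of these. Serial dependence is handled by one exact recursion for characteristic functions, and the only fact imported from mixing theory is the covariance inequality for bounded variables. The original argument discards two Taylor remainders without assuming that they vanish, and a Poisson example shows that the statement is false without such an assumption. We make it explicit, show that it is automatic for Gaussian and gamma responses, and prove that under a power variance function it is necessary for the conclusion.
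\end{abstract}

\section{Introduction}\label{intro}

Regression for counts with a latent source of serial dependence goes back to \citet{zeg1988}, who worked with two conditional moments and estimating equations. \citet{davetal2000} took up the fully specified model
\begin{equation*}
Y_t|\nu_t\sim\mbox{Poisson}(\mu_t\nu_t),\qquad \mu_t=\exp(\bx_t^\top\bbeta),
\end{equation*}
with $\{\nu_t\}$ log-normal, and showed that fitting an ordinary Poisson GLM still gives an asymptotically normal estimator. \citet{davwu2009} carried this result over to negative binomial and other one-parameter families, with a strongly mixing latent process in the linear predictor. \citet{dunhe2016} applied the same strategy to binomial responses, for which the estimator is in general asymptotically biased.

Recently, \citet{barcha2026}, hereafter BC, let the latent process multiply the mean of an exponential family with a dispersion parameter. Their main result (their Theorem 3.2) is that the GLM estimator is consistent and asymptotically normal, with a sandwich covariance matrix. The hard part of their proof is delegated to the central limit theorem (CLT) of \citet{pelute1997} for weighted sums of mixing variables. Other routes to CLTs of that kind include comparison with Gaussian sums \citep{rio1997,neu2013} and martingale approximation \citep{merpel2020}.

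Our aim is a proof of the theorem of BC that is short even when everything beyond textbook facts is written out. It has the following advantages: (i) no CLT for dependent variables is quoted, and there is no blocking, martingale approximation or comparison sequence, because the one-line identity (\ref{eq:identity}) can be evaluated one lag at a time; (ii) the cumulant function is never evaluated at a complex argument; (iii) no limit theorem for random functions or their minimisers is needed, and existence of the estimator comes out of the proof; (iv) the uniformity in the lag that BC impose on the covariates is dropped, and the latent contribution to the variance may be singular.

We stress that the theorem cannot be proved exactly as printed. One assumption contains a misprint (Remark \ref{rem:assumptions}), and the two approximations marked ``$\approx$'' in the original proof are not justified there. In fact, the listed assumptions do not even ensure that the estimator exists (Section \ref{sec:example}). Our proof applies whenever those two approximations are valid (Remark \ref{rem:strength}). For the power variance functions on which BC concentrate, it applies in every case in which the conclusion is true (Proposition \ref{prop:power}).

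Several ingredients are borrowed. The separation of the score into a latent part and a conditionally independent part is that of \citet{davetal2000}, \citet{davwu2009} and BC. Adding one summand at a time, and splitting its covariance with the past into increments, is the idea behind the Lindeberg method of \citet{rio1997}, the closest precedent for our recursion. Lemma \ref{lem:tail} is an elementary substitute for the covariance inequality of \citet{rio1993}. The closing convexity argument is that of \citet{hjopol1993}. What we add is the reduction of these ideas to a brief direct argument, and the analysis of the missing conditions.

Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:asymptotics} contains the theorem and its whole proof. Section \ref{sec:remainder}, which that proof does not use, examines the remainder conditions. Section \ref{sec:conclusion} concludes.

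\section{Model specification}\label{sec:model}

Write $\mbox{EF}(\mu,\phi)$ for the non-degenerate distribution with density or probability function
\begin{equation*}
\pi(y)=\exp\left\{\frac{\theta y-b(\theta)}{\phi}+c(y;\phi)\right\},
\end{equation*}
where $\phi>0$ and $\theta$ lies in the interior $\Theta$ of the natural parameter interval. Its mean is $\mu=b'(\theta)$ and its variance is $\phi V(\mu)=\phi b''(\theta)>0$. We put $b=+\infty$ outside $\Theta$.

Let $\bx_{n1},\ldots,\bx_{nn}\in\mathbb R^p$ be non-random covariates, let $\bbeta_0$ be the true coefficient vector, and set
\begin{equation*}
\bz_t=n^{-1/2}\bx_{nt},\qquad \theta_t=\bx_{nt}^\top\bbeta_0\in\Theta,\qquad \mu_t=b'(\theta_t).
\end{equation*}
Dependence on $n$ is usually suppressed. The latent process $\nu=\{\nu_t\}_{t\in\mathbb N}$ has mean 1 and autocovariance function $\gamma_\nu(\cdot)$. Weak stationarity is enough, and we write $\zeta_t=\nu_t-1$. Given $\nu$, the responses are independent, with
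\begin{equation*}
Y_t|\nu\sim\mbox{EF}(\mu_t\nu_t,\phi).
\end{equation*}

Throughout, $|\cdot|$ is the Euclidean norm, $E(X;A)=E(X1_A)$, and $\cov(X,X')=E(XX')-E(X)E(X')$, also for complex variables. Limits are taken as $n\to\infty$ unless stated otherwise.

\section{Asymptotic distribution of the GLM estimators}\label{sec:asymptotics}

The GLM estimator $\widehat\bbeta$ maximises
\begin{equation*}
\ell(\bbeta)=\sum_{t=1}^n\left\{[\bx_{nt}^\top\bbeta\,Y_t-b(\bx_{nt}^\top\bbeta)]/\phi+c(Y_t;\phi)\right\}.
\end{equation*}
Equivalently, $\widehat\bu_n=\sqrt n(\widehat\bbeta-\bbeta_0)$ minimises $g_n(\bu)=K_n(\bu)-\bu^\top\bQ_n$, where
\begin{equation*}
K_n(\bu)=\sum_{t=1}^n\left\{b(\theta_t+\bu^\top\bz_t)-b(\theta_t)-\mu_t\bu^\top\bz_t\right\},\qquad
\bQ_n=\sum_{t=1}^n\bz_t(Y_t-\mu_t).
\end{equation*}
The function $K_n$ is convex and non-random. The score splits as $\bQ_n=\bC_n+\bM_n$, with
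\begin{equation*}
\bC_n=\sum_{t=1}^n\bz_t\mu_t\zeta_t,\qquad \bM_n=\sum_{t=1}^n\bxi_t,\qquad \bxi_t=\bz_t(Y_t-\mu_t\nu_t).
\end{equation*}

\begin{definition}[$\alpha$-mixing coefficients]
With $\mathcal F_j^k=\sigma(\nu_t:j\le t\le k)$, let $\alpha(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\mathcal F_1^k$ and $B\in\mathcal F_{k+l}^\infty$.
\end{definition}

Besides L\'evy's continuity theorem, we use two textbook facts. First, if the complex variables $U$ and $U'$ are measurable with respect to $\mathcal F_1^k$ and $\mathcal F_{k+l}^\infty$, then
\begin{equation}\label{eq:ibr}
|\cov(U,U')|\le16\,\alpha(l)\,\|U\|_\infty\|U'\|_\infty
\end{equation}
\citep{ibr1962}. The second is Lindeberg's theorem: if the $\eta_{nt}$ are centred and independent for each $n$, $\sum_tE(\eta_{nt}^2)\to\sigma^2\ge0$, and $\sum_tE(\eta_{nt}^2;|\eta_{nt}|>\epsilon)\to0$ for all $\epsilon>0$, then $\sum_t\eta_{nt}\stackrel{d}{\to}N(0,\sigma^2)$.

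\medskip
\noindent{\bf Assumption on the latent process.}
\begin{itemize}
\item[(C)] For some $\delta>0$, the family $\{|\zeta_t|^{2+\delta}\}$ is uniformly integrable and $\sum_{l\ge1}l^{2/\delta}\alpha(l)<\infty$.
\end{itemize}

\noindent{\bf Assumptions on covariates.}
\begin{itemize}
\item[(A1)] $\sum_{t=1}^n\bz_t\bz_t^\top V(\mu_t)\to\bOm_I$, a non-singular matrix.
\item[(A2)] $\sum_{t=1}^n\bz_t\bz_t^\top V(\mu_t\nu_t)\stackrel{p}{\to}\bOm_I^\dag$, a non-random matrix.
\item[(A3)] $\sum_{t=1}^{n-l}\bz_t\bz_{t+l}^\top\mu_t\mu_{t+l}\to\bW_l$ for each $l\ge0$. We put $\bW_{-l}=\bW_l^\top$.
\item[(A4)] $\max_{t\le n}|\bz_t\mu_t|\to0$.
\end{itemize}

\noindent{\bf Remainder conditions.}
\begin{itemize}
\item[(R1)] $K_n(\bu)-\frac12\sum_{t=1}^n(\bu^\top\bz_t)^2V(\mu_t)\to0$, uniformly on bounded sets.
\item[(R2)] The family is Gaussian, or $\sum_{t=1}^nE(|\bxi_t|^2;|\bxi_t|>\epsilon\mid\nu)\stackrel{p}{\to}0$ for all $\epsilon>0$.
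\end{itemize}

\begin{remark}\label{rem:assumptions}
Condition (C) is (C1) of BC without the lower bound on the variance. Conditions (A1), (A2) and (A4) are their (8), (9) and (13), and (A3) is the fixed-lag part of their (10)--(12). Those three displays are printed with $\bx_{nt}\bx_{nt}^\top$ where their variance calculation uses $\bx_{nt}\bx_{n,t+l}^\top$. The latter must be meant: for Poisson responses with $x_{nt}=(-1)^t$ and $\beta_0=0$, the variance of $C_n$ tends to $\sum_l(-1)^l\gamma_\nu(l)$, whereas the printed form gives $\sum_l\gamma_\nu(l)$. Conditions (R1) and (R2) stand in for the two approximations that BC take for granted. Conditions of this type are familiar for independent data \citep{fahkau1985,hjopol1993}.
\end{remark}

We first show that distant lags contribute little, whatever the weights.

\begin{lemma}\label{lem:tail}
Under (C) there are finite numbers $\varepsilon_0,\varepsilon_1,\ldots$, tending to $0$, with the following property. Let $a_1,\ldots,a_n$ be real, and let $U_t$ and $U_t'$ be complex variables, measurable with respect to $\mathcal F_1^t$ and $\mathcal F_t^\infty$ respectively, with $|U_t|,|U_t'|\le|a_t\zeta_t|$. Then, for every $L\ge0$,
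\begin{equation*}
\sum_{k,t\le n:\ t-k>L}|\cov(U_k,U_t')|\le\varepsilon_L\sum_{t=1}^na_t^2.
\end{equation*}
In particular, $\Gamma\equiv\sum_{l\in\mathbb Z}|\gamma_\nu(l)|<\infty$.
\end{lemma}

\begin{proof}
Put $\kappa_t(l)=l^{2/\delta}\alpha(l)+E(\zeta_t^2;|\zeta_t|^\delta>l)$. Fix $k<t$, and let $l=t-k$ and $T=l^{1/\delta}\max(|a_k|,|a_t|)$. Write $U_k=A+B$ with $A=U_k1\{|U_k|\le T\}$, and likewise $U_t'=A'+B'$. Bound $\cov(A,A')$ by (\ref{eq:ibr}) and $\cov(B,B')$ by the Cauchy--Schwarz inequality. For the mixed terms, use $|\cov(A,B')|\le2TE|B'|\le2E|B'|^2$ and its mirror image. This gives
\begin{equation*}
|\cov(U_k,U_t')|\le16\alpha(l)T^2+3E|B|^2+3E|B'|^2\le16\{a_k^2\kappa_k(l)+a_t^2\kappa_t(l)\}.
\end{equation*}
We may therefore take $\varepsilon_L=32\sup_t\sum_{l>L}\kappa_t(l)$. This is finite and tends to 0 by (C), because
\begin{equation*}
\sum_{l>L}E(\zeta_t^2;|\zeta_t|^\delta>l)\le E(|\zeta_t|^{2+\delta};|\zeta_t|^\delta>L).
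\end{equation*}
Finally, $a_t=1$ and $U_t=U_t'=\zeta_t$ give $\sum_{l=1}^{n-1}(1-l/n)|\gamma_\nu(l)|\le\varepsilon_0$ for all $n$, so $\Gamma<\infty$.
\end{proof}

The next result is Theorem 3.1 of BC, which we now obtain directly.

\begin{theorem}\label{thm:aux}
Under (C), (A3) and (A4), $\bC_n\stackrel{d}{\to}N(\mathbf 0,\bOm_{II})$, where $\bOm_{II}=\sum_{l\in\mathbb Z}\gamma_\nu(l)\bW_l$.
\end{theorem}

\begin{proof}
Fix $\bs\in\mathbb R^p$ and let $a_t=\bs^\top\bz_t\mu_t$. By (A3) and (A4), $\sum_ta_t^2=O(1)$ and $a_*\equiv\max_t|a_t|\to0$. Let $X_t=a_t\zeta_t$ and $S_t=X_1+\cdots+X_t$, with $S_t=0$ for $t\le0$, and define
\begin{equation*}
v_t=\Var(S_t),\qquad w_t=\tfrac12(v_t-v_{t-1})=\tfrac12E(X_t^2)+\sum_{k<t}E(X_kX_t).
\end{equation*}
Since $\sum_t|a_ta_{t+l}|\le\sum_ta_t^2$ and $\Gamma<\infty$, (A3) and dominated convergence over the lags give $v_n\to\bs^\top\bOm_{II}\bs$. Also $\sum_t|w_t|\le\Gamma\sum_ta_t^2$ and $|w_t|\le\Gamma a_*^2$. Hence the $v_t$ are uniformly bounded and $\sum_tw_t^2\to0$.

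\smallskip
\emph{The recursion.} Let $e_t=\exp(iS_t)$, $f_t=E(e_t)$ and $d_t=\exp(iX_t)-1$. Then $e_t-e_{t-1}=e_{t-1}d_t$, so $e_{t-1}=1+\sum_{k<t}e_{k-1}d_k$, and
\begin{equation}\label{eq:identity}
f_t-f_{t-1}=E(e_{t-1}d_t)=f_{t-1}E(d_t)+\sum_{k<t}\cov(e_{k-1}d_k,d_t).
\end{equation}
Adding $w_tf_{t-1}$ term by term, we get $f_t-(1-w_t)f_{t-1}=\sum_{k\le t}r_{kt}$, where
\begin{equation*}
r_{tt}=f_{t-1}E(d_t+X_t^2/2),\qquad r_{kt}=\cov(e_{k-1}d_k,d_t)+f_{t-1}\cov(X_k,X_t)\quad(k<t).
\end{equation*}

\emph{A fixed lag.} We claim that $r_{kt}=a_ka_t\,o(1)$ for each fixed $l=t-k$, where every $o(1)$ in this step is uniform in $t$. For $l=0$, this follows from $|e^{ix}-1-ix+x^2/2|\le x^2\min(1,|x|)$ and the uniform integrability of $\{\zeta_t^2\}$. In the same way, $|e^{ix}-1-ix|\le|x|\min(2,|x|)$ gives $\|d_t-iX_t\|_2=|a_t|\,o(1)$. For $l\ge1$ we may thus replace $d_k,d_t$ by $iX_k,iX_t$, and obtain
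\begin{equation*}
r_{kt}=a_ka_t\left\{E[(f_{t-1}-e_{k-1})\zeta_k\zeta_t]+o(1)\right\}.
\end{equation*}
Choose integers $m\to\infty$ with $ma_*\to0$. The difference between $f_{t-1}-e_{k-1}$ and $f_{k-m}-e_{k-m}$ is bounded by 4 and has $L^1$ norm $O((m+l)a_*)=o(1)$. As the products $\zeta_k\zeta_t$ are uniformly integrable, the expectation in braces equals $-\cov(e_{k-m},\zeta_k\zeta_t)+o(1)$. By (\ref{eq:ibr}), for every $T>0$,
\begin{equation*}
|\cov(e_{k-m},\zeta_k\zeta_t)|\le16T\alpha(m)+2E(|\zeta_k\zeta_t|;|\zeta_k\zeta_t|>T).
\end{equation*}
Letting $n\to\infty$ and then $T\to\infty$ proves the claim.

\smallskip
\emph{Summation.} By the claim, the lags $l\le L$ contribute $o(1)$ to $\sum_{k\le t\le n}|r_{kt}|$. Since $|d_t|\le|X_t|$, Lemma \ref{lem:tail} applies to both covariances in $r_{kt}$, so the other lags contribute at most $2\varepsilon_L\sum_ta_t^2$. As $L$ is arbitrary, $\sum_t|f_t-(1-w_t)f_{t-1}|\to0$. Because $\sum_tw_t^2\to0$, the same holds with $\exp(-w_t)$ in place of $1-w_t$. Telescoping,
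\begin{equation*}
f_n-\exp(-v_n/2)=\sum_{t=1}^n\exp\{(v_t-v_n)/2\}\{f_t-\exp(-w_t)f_{t-1}\}\longrightarrow0.
\end{equation*}
Thus $E\exp(i\bs^\top\bC_n)=f_n\to\exp(-\bs^\top\bOm_{II}\bs/2)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume (C), (A1)--(A4), (R1) and (R2). Then $\widehat\bbeta$ exists and is unique with probability tending to one, it is consistent, and
\begin{equation}\label{eq:main}
\sqrt n(\widehat\bbeta-\bbeta_0)\stackrel{d}{\longrightarrow}
N\left(\mathbf 0,\bOm_I^{-1}(\phi\bOm_I^\dag+\bOm_{II})\bOm_I^{-1}\right).
\end{equation}
\end{theorem}

\begin{proof}
Given $\nu$, the $\bxi_t$ are independent and centred, and their covariance matrices add up to $\phi$ times the sum in (A2). Hence, for each $\bs$,
\begin{equation}\label{eq:cond}
E\{\exp(i\bs^\top\bM_n)\mid\nu\}\stackrel{p}{\longrightarrow}\psi(\bs)\equiv\exp(-\phi\,\bs^\top\bOm_I^\dag\bs/2).
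\end{equation}
Indeed, this is immediate in the Gaussian case. Otherwise, every subsequence has a further subsequence along which (A2) and (R2), for $\epsilon=1,1/2,\ldots$, hold almost surely, and there Lindeberg's theorem applies for almost every path $\nu$. As $\bC_n$ is a function of $\nu$, bounded convergence yields
\begin{equation*}
\left|E\exp(i\bs^\top\bQ_n)-\psi(\bs)E\exp(i\bs^\top\bC_n)\right|\le E\left|E\{\exp(i\bs^\top\bM_n)\mid\nu\}-\psi(\bs)\right|\to0.
\end{equation*}
By Theorem \ref{thm:aux}, $\bQ_n\stackrel{d}{\to}N(\mathbf 0,\phi\bOm_I^\dag+\bOm_{II})$.

Let $\bu_n=\bOm_I^{-1}\bQ_n$, which is $O_p(1)$, and fix $\epsilon>0$. By (A1) and (R1), $K_n(\bu)\to\frac12\bu^\top\bOm_I\bu$ uniformly on bounded sets, so
\begin{equation*}
g_n(\bu_n+\bv)-g_n(\bu_n)=\tfrac12\bv^\top\bOm_I\bv+o_p(1),\qquad\mbox{uniformly in }|\bv|\le\epsilon.
\end{equation*}
Since $\bOm_I$ is positive definite, with probability tending to one $g_n$ is larger on the whole sphere $|\bu-\bu_n|=\epsilon$ than at its centre, and so has a local minimum inside. For large $n$ the $\bz_t$ span $\mathbb R^p$ by (A1), so $g_n$ is strictly convex where finite, and this point is its unique minimiser. Therefore $\widehat\bu_n=\bOm_I^{-1}\bQ_n+o_p(1)$, which gives (\ref{eq:main}) and consistency.
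\end{proof}

\begin{remark}\label{rem:strength}
The proof needs nothing that the proof of BC does not use. Their first approximation, their (14), is (R1) for each fixed $\bu$. Under (A1) this is equivalent to (R1), since finite convex functions that converge pointwise to a finite limit on an open convex set converge uniformly on its compact subsets \citep[Theorem 10.8]{roc1970}. Their second approximation, that of the conditional characteristic function, is equivalent under (A2) to (\ref{eq:cond}). We used (R2) only to obtain (\ref{eq:cond}), so Theorem \ref{thm:main} also holds with (\ref{eq:cond}) in place of (R2).
\end{remark}

\section{The remainder conditions}\label{sec:remainder}

We show here that (R1) and (R2) cannot simply be omitted, that they hold in the usual settings, and that they cost no generality under a power variance function.

\subsection{A Poisson counterexample}\label{sec:example}

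Take Poisson responses, $\bbeta_0=(1,0)^\top$, and independent $\nu_t$ uniform on $(1/2,3/2)$. Let $\bx_{nt}=(1,0)^\top$ for even $t$ and $\bx_{nt}=(-2\log n,n)^\top$ for odd $t$, so that $\mu_t=e$ and $\mu_t=n^{-2}$ respectively. Then (A1) and (A2) hold with $\bOm_I=\bOm_I^\dag=\mathrm{diag}(e/2,1/2)$. The vector $\bx_{nt}\mu_t$ equals $(e,0)^\top$ for even $t$ and is $O(1/n)$ for odd $t$, which gives (A3) and (A4). By periodicity, (10)--(12) of BC hold too, in both the printed and the corrected form. So all their assumptions are met.

However, with probability at least $1-1/n$, all responses with odd index vanish. On that event $\ell$ is strictly decreasing in the second coordinate of $\bbeta$, and $\widehat\bbeta$ does not exist.

\subsection{Standard families}

By Taylor's theorem, for $|\bu|\le c$ the absolute value of the remainder in (R1) is at most
\begin{equation}\label{eq:taylor}
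\frac{c^2}{2}\sum_{t=1}^n|\bz_t|^2V(\mu_t)\sup_{|w|\le c|\bz_t|}\left|\frac{b''(\theta_t+w)}{b''(\theta_t)}-1\right|,
\end{equation}
provided the arguments stay in $\Theta$. Moreover, $\sum_t|\bz_t|^2V(\mu_t)=O(1)$ by (A1). Three cases follow at once.

\medskip
\noindent{\bf Gaussian responses.} Here $b''$ is constant, so (R1) and (R2) always hold.

\medskip
\noindent{\bf Binary responses.} Here $|(\log b'')'|\le1$ and $|\bxi_t|\le|\bz_t|$, so $\max_t|\bz_t|\to0$ suffices for both.

\medskip
\noindent{\bf Bounded designs.} In any family, suppose that the covariates are bounded, the $\theta_t$ stay in a compact subset of $\Theta$, and the $Y_t^2$ are uniformly integrable. Then (R1) follows from the continuity of $b''$, and the sum in (R2) has expectation tending to 0.

\subsection{Power variance functions}

Section 2 of BC works with $V(\mu)=\mu^q$, $q\ge0$, and a finite moment of $\nu_t$ of order $\max(q,2)$. The case $q=0$ is the Gaussian one, and no family has $0<q<1$ \citep{jor1987}. For $q\ge1$ we take the moment condition to mean that $\{\nu_t^q\}$ is uniformly integrable. This is the same condition if the $\nu_t$ are identically distributed, and it follows from (C) if $q\le2$.

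\begin{proposition}\label{prop:power}
Let $V(\mu)=\mu^q$ with $q\ge1$, let $\{\nu_t^q\}$ be uniformly integrable, and assume (C) and (A1)--(A4). The following are equivalent:
\begin{itemize}
\item[(a)] $\max_t|\bz_t|\mu_t^{q-1}\to0$ (if $q>1$), or $\sum_t\mu_t|\bz_t|^3e^{c|\bz_t|}\to0$ for all $c>0$ (if $q=1$);
\item[(b)] (R1) and (R2) hold;
\item[(c)] the conclusion of Theorem \ref{thm:main} holds.
\end{itemize}
\end{proposition}

For gamma responses ($q=2$), (a) is just (A4), so nothing is added to the assumptions of BC. For Poisson responses, $\max_t|\bz_t|\to0$ implies (a). These two cases cover both data analyses of BC.

\begin{proof}
Put $\lambda_t=|\bz_t|\mu_t^{q-1}$. Solving $b''=(b')^q$ shows that $b''(\theta_t+w)/b''(\theta_t)$ equals $e^w$ if $q=1$, and $\{1-(q-1)\mu_t^{q-1}w\}^{-q/(q-1)}$ if $q>1$. In the latter case, $\theta_t+w\in\Theta$ exactly when the expression in braces is positive.

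\smallskip
(a)$\Rightarrow$(b). Condition (R1) follows from (\ref{eq:taylor}). The fourth central moment of $\mbox{EF}(\mu,\phi)$ is $3\phi^2\mu^{2q}+\phi^3q(2q-1)\mu^{3q-2}$. Bound the $t$th term in (R2) by $E(|\bxi_t|^2\mid\nu)$ if $\nu_t>T$, and by $\epsilon^{-2}E(|\bxi_t|^4\mid\nu)$ otherwise. As $|\bz_t|^2\mu_t^q=\lambda_t|\bz_t\mu_t|$, the expectation of the sum is at most
\begin{equation*}
\sum_{t=1}^n|\bz_t|^2\mu_t^q\left\{\phi E(\nu_t^q;\nu_t>T)+D\,(|\bz_t\mu_t|^2+\lambda_t^2)\right\},
\end{equation*}
where $D$ depends only on $T,\epsilon,\phi,q$. By (A1), (A4) and (a), this tends to 0 as $n\to\infty$ and then $T\to\infty$.

\smallskip
(b)$\Rightarrow$(c) is Theorem \ref{thm:main}.

\smallskip
(c)$\Rightarrow$(a). The sums in (A2) are uniformly integrable, so their expectations tend to $\bOm_I^\dag$. Hence $\Var(\bQ_n)=\Var(\bM_n)+\Var(\bC_n)\to\phi\bOm_I^\dag+\bOm_{II}$. Also $\bOm_I^\dag\ge\bOm_I$, because $E(\nu_t^q)\ge1$. The normal limit $\bU$ of $\widehat\bu_n$ therefore has full support. Consequently,
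\begin{equation}\label{eq:half}
\liminf P(\widehat\bu_n\in H_n)>0
\end{equation}
for any sequence or subsequence of closed half-spaces $H_n$ at bounded distance from the origin, since along a further subsequence they contain a common open ball.

If $q>1$, then $\widehat\bu_n$ never lies in $\{\bu:(q-1)\mu_t^{q-1}\bu^\top\bz_t\ge1\}$, whose distance from the origin is $1/\{(q-1)\lambda_t\}$. So (\ref{eq:half}) forces $\max_t\lambda_t\to0$.

If $q=1$, then $K_n(\bu)=\sum_t\mu_t(e^{y_t}-1-y_t)$ with $y_t=\bu^\top\bz_t$. We have $K_n(\widehat\bu_n)\le\widehat\bu_n^\top\bQ_n=O_p(1)$, and by convexity $K_n\ge K_n(\bu)$ on a half-space containing $\bu$. So (\ref{eq:half}) gives $K_n(\bu)=O(1)$ for each $\bu$. Taking $\bu$ in both directions along each coordinate axis, we get
\begin{equation}\label{eq:expmom}
\sum_t\mu_t|\bz_t|^2e^{c|\bz_t|}=O(1)\qquad\mbox{for all }c>0.
\end{equation}
By (\ref{eq:expmom}) and the Arzel\`a--Ascoli theorem, every subsequence has a further one along which $\nabla K_n$ converges locally uniformly to some $\bG$, and $\sum_t\mu_ty_t^4$ converges to a polynomial $\Pi(\bu)\ge0$. Along it, $\bQ_n=\nabla K_n(\widehat\bu_n)\stackrel{d}{\to}\bG(\bU)$. Fatou's lemma gives
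\begin{equation*}
E\{\bG(\bU)^\top\bOm_I^{-1}\bG(\bU)\}\le\lim E(\bQ_n^\top\bOm_I^{-1}\bQ_n)=E(\bU^\top\bOm_I\bU),
\end{equation*}
so $E|\bU^\top\bG(\bU)|\le E(\bU^\top\bOm_I\bU)$ by the Cauchy--Schwarz inequality. On the other hand, the even part of $\bu^\top\nabla K_n(\bu)$ is $\sum_t\mu_ty_t\sinh y_t\ge\sum_t\mu_t(y_t^2+y_t^4/6)$. As $\bU$ is symmetric,
\begin{equation*}
E\{\bU^\top\bG(\bU)\}\ge E(\bU^\top\bOm_I\bU)+E\{\Pi(\bU)\}/6.
\end{equation*}
Thus $\Pi\equiv0$, and so $\sum_t\mu_t|\bz_t|^4\to0$ along the whole sequence. Together with (\ref{eq:expmom}) and the Cauchy--Schwarz inequality, this gives (a).
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We derived the asymptotic normality of the GLM estimator from the recursion (\ref{eq:identity}), the covariance inequality for bounded variables, and Lindeberg's theorem for independent summands. The moment and mixing conditions are those of BC, and weak stationarity of the latent process is enough. The exponential family enters the proof of Theorem \ref{thm:main} only through the convex function $K_n$ and the first two conditional moments. The proof therefore applies unchanged to conditionally independent responses that have those moments and satisfy the Lindeberg condition in (R2), in the spirit of \citet{zeg1988}.

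Some control of the Taylor remainders has to be added to the original statement. We identified the exact requirement for power variance functions. For other families, our proof covers every case in which the original approximations are valid, but we do not claim that their validity is necessary for the conclusion.

\begin{thebibliography}{99}

\bibitem[Barreto-Souza and Chan(2026)]{barcha2026}
Barreto-Souza, W. and Chan, N.H. (2026). Generalised linear models driven by latent processes: asymptotic theory and applications. arXiv:2602.16540.

\bibitem[Davis et al.(2000)]{davetal2000}
Davis, R.A., Dunsmuir, W.T.M. and Wang, Y. (2000). On autocorrelation in a Poisson regression model. \emph{Biometrika} {\bf 87}, 491--505.

\bibitem[Davis and Wu(2009)]{davwu2009}
Davis, R.A. and Wu, R. (2009). A negative binomial model for time series of counts. \emph{Biometrika} {\bf 96}, 735--749.

\bibitem[Dunsmuir and He(2016)]{dunhe2016}
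Dunsmuir, W.T.M. and He, J.Y. (2016). Marginal estimation of parameter driven binomial time series models. arXiv:1606.00976.

\bibitem[Fahrmeir and Kaufmann(1985)]{fahkau1985}
Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Annals of Statistics} {\bf 13}, 342--368.

\bibitem[Hjort and Pollard(1993)]{hjopol1993}
Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

\bibitem[Ibragimov(1962)]{ibr1962}
Ibragimov, I.A. (1962). Some limit theorems for stationary processes. \emph{Theory of Probability and its Applications} {\bf 7}, 349--382.

\bibitem[J{\o}rgensen(1987)]{jor1987}
J{\o}rgensen, B. (1987). Exponential dispersion models. \emph{Journal of the Royal Statistical Society, Series B} {\bf 49}, 127--162.

\bibitem[Merlev\`ede and Peligrad(2020)]{merpel2020}
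Merlev\`ede, F. and Peligrad, M. (2020). Functional CLT for nonstationary strongly mixing processes. \emph{Statistics and Probability Letters} {\bf 156}, 108581.

\bibitem[Neumann(2013)]{neu2013}
Neumann, M.H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. \emph{ESAIM: Probability and Statistics} {\bf 17}, 120--134.

\bibitem[Peligrad and Utev(1997)]{pelute1997}
Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. \emph{Annals of Probability} {\bf 25}, 443--456.

\bibitem[Rio(1993)]{rio1993}
Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 29}, 587--597.

\bibitem[Rio(1997)]{rio1997}
Rio, E. (1997). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM: Probability and Statistics} {\bf 1}, 35--61.

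\bibitem[Rockafellar(1970)]{roc1970}
Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Zeger(1988)]{zeg1988}
Zeger, S.L. (1988). A regression model for time series of counts. \emph{Biometrika} {\bf 75}, 621--629.

\end{thebibliography}

\end{document}
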